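# A rotation criterion for strong convergence of the general iterative method for variational inequalities and a countable family of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the iteration $x_{n+1}=P_C(\alpha_n\gamma f(x_n)+(I-\alpha_nA)T_nP_C(x_n-\lambda_nBx_n))$ in a Hilbert space, with the usual step sizes. Here $B$ is inverse strongly monotone, and the nonexpansive mappings $T_n$ converge pointwise to a mapping $T$ with $F(T)=\bigcap_nF(T_n)$ and $F(T)\cap VI(C,B)\ne\emptyset$. Bunyawat and Suantai proved strong convergence under the AKTT-condition, for a strongly positive linear operator $A$, a contraction $f$ and small $\gamma$. We allow $A$ and $f$ to be any mappings that are uniformly continuous on bounded sets. Bounded iterates are shown to converge strongly if $A-\gamma f$ is strictly pseudomonotone and a certain mean is positive along sequences that are weakly asymptotic to rotations. For mappings defined on the whole space and Lipschitz on bounded sets, these two conditions are also necessary, when convergence to a limit independent of the initial point is required for all bounded $C$ and all such families and step sizes. Polynomial examples show that rotations of bounded dimension do not suffice in the criterion. The theorem of Bunyawat and Suantai follows as a special case.

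**Mathematics Subject Classification:** 47H09, 47H10, 47J25

**Keywords:** countable family of nonexpansive mappings, variational inequality, viscosity approximation, pseudomonotone mapping, invariant measure

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and $F(T)$ denotes its fixed point set. For $B:C\to H$ we write
$$VI(C,B)=\{x\in C:\langle Bx,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$
Given $\beta>0$, we call $B$ *$\beta$-inverse strongly monotone* if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ on $C$. A bounded linear operator $A$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on $H$.

The viscosity method of Moudafi [1] and Xu [2] uses a contraction $f$, with coefficient $\alpha$, to select a fixed point of $T$:
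$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n.\tag{1.1}$$
Yamada's hybrid steepest descent method [3] uses a strongly monotone Lipschitz mapping $A$ for the same purpose:
$$x_{n+1}=(I-\alpha_nA)Tx_n.\tag{1.2}$$
For strongly positive $A$ and $0<\gamma<\bar\gamma/\alpha$, Marino and Xu [4] showed that, with suitable step sizes,
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n\tag{1.3}$$
converges strongly to the point of $VI(F(T),A-\gamma f)$.

Klin-eam and Suantai [5] added an inverse strongly monotone mapping. Bunyawat and Suantai [6] then passed to a countable family:
$$x_0\in C,\qquad x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)T_nP_C(x_n-\lambda_nBx_n)\big).\tag{1.4}$$
Their Theorem 3.1 gives strong convergence to the point of $VI(F,A-\gamma f)$, where $F=\bigcap_nF(T_n)\cap VI(C,B)\ne\emptyset$. It assumes that $A$ is strongly positive with $\|A\|=1$, that $f$ is a contraction, and that $0<\gamma<\bar\gamma/\alpha$. It also requires the AKTT-condition of [7], $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\lambda_n\in[a,b]\subset(0,2\beta)$, and bounded variation of $\{\alpha_n\}$ and $\{\lambda_n\}$.

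The assumptions on $A$ and $f$ in such methods have been relaxed in several ways. Suzuki [8] admitted Meir–Keeler contractions in (1.1), and Tian [9] admitted strongly monotone Lipschitz mappings $A$ in (1.3). Aoyama and Kimura [10] treated (1.2) for sequences of mappings by Suzuki's reduction to Halpern's iteration. Quantitative results for Meir–Keeler contractions and for contractions appear in [11, 12]. Ogura and Yamada [13] treated (1.2) for paramonotone mappings in finite dimensions, under additional assumptions on $T$. These are sufficient conditions, and each makes $A-\gamma f$ monotone.

In this paper we ask which nonlinear pairs $(A,f)$ can be used in (1.4). The answer consists of two conditions, defined in Section 2. Condition (P) is strict pseudomonotonicity of $A-\gamma f$. Condition (R) requires
$$\lim_{N\to\infty}\frac1N\sum_{n<N}\langle Au_{n+1}-\gamma f(u_n),u_{n+1}-c\rangle>0$$
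whenever $\{u_n\}$ revolves around $c$ and the limit exists. Neither condition involves $T_n$, $B$ or the step sizes. We work with the admissible data of Section 2, which include those of [6], and prove three results.

- If $A$ and $f$ are uniformly continuous on bounded sets, then (R) and (P) imply strong convergence of every bounded sequence (1.4) (Theorem 3.1).
- If $A,f:H\to H$ are Lipschitz on bounded sets, then (R) and (P) are equivalent to strong convergence to a point of $F$ independent of $x_0$, for all bounded $C$ and all admissible data (Theorem 3.2).
- In every even dimension at least $8$, there is a polynomial $f$ for which the method, with $A=I$ and $\gamma=1$, converges on all lower-dimensional closed convex subsets of a convex body but fails on the body itself (Theorem 3.3).

Necessity refers to the whole admissible class, in which $\{T_n\}$ need only converge pointwise. We do not claim it for AKTT families alone or for one prescribed sequence $\{\alpha_n\}$. Section 4 recovers the theorem of [6], including the boundedness of the iterates.

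The proof draws on several classical ideas: Edelstein's asymptotic center [14], Baillon's argument that the mean of an orbit is a fixed point [15], the isometric behavior of nonexpansive dynamics on limit sets [16], and the Krylov–Bogolyubov construction of invariant measures [17].

## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. We put
$$\mathbf M(t_n)=\lim_{N\to\infty}\frac1N\sum_{n=0}^{N-1}t_n$$
when this limit exists. If $H_0$ is a separable closed subspace with orthonormal basis $\{\phi_i\}_{i\ge1}$, then $\|x\|_w=\sum_i2^{-i}|\langle x,\phi_i\rangle|$ satisfies $\|x\|_w\le\|x\|$ and metrizes the weak topology on bounded subsets of $H_0$. A uniformly continuous mapping on a bounded convex set is bounded.

The fixed point set of a nonexpansive mapping is closed and convex. For continuous monotone $B$, Minty's lemma states that a point $x\in C$ lies in $VI(C,B)$ exactly when $\langle Bv,v-x\rangle\ge0$ for all $v\in C$. Thus $VI(C,B)$ is also closed and convex.

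**Lemma 2.1** *If $z,p\in C$, $g\in H$ and $y=P_C(z-g)$, then $\|y-z\|\le\|g\|$ and*
$$\|y-p\|^2\le\|z-p\|^2-\|z-y\|^2-2\langle g,y-p\rangle .$$

This follows from the nonexpansiveness of $P_C$ and the inequality $\langle z-g-y,y-p\rangle\ge0$. The next lemma is also standard.

**Lemma 2.2** *Let $B:C\to H$ be $\beta$-inverse strongly monotone, let $x_n\in C$ and $\lambda_n\in[a,b]\subset(0,2\beta)$, and put $y_n=P_C(x_n-\lambda_nBx_n)$.*

*(i) For $p\in VI(C,B)$, $\ \|y_n-p\|^2\le\|x_n-p\|^2-(1-\frac b{2\beta})\|x_n-y_n\|^2$.*

*(ii) If $x_n\rightharpoonup w$ and $x_n-y_n\to0$, then $w\in VI(C,B)$.*

*Proof.* Part (i) follows from Lemma 2.1 and
$$\langle Bx_n,y_n-p\rangle\ge\langle Bx_n-Bp,y_n-p\rangle\ge\beta\|Bx_n-Bp\|^2-\|Bx_n-Bp\|\|x_n-y_n\|\ge-\frac{\|x_n-y_n\|^2}{4\beta}.$$
For (ii), let $v\in C$. Then
$$\langle Bv,v-x_n\rangle\ge\langle Bx_n,v-y_n\rangle+o(1)\ge\lambda_n^{-1}\langle x_n-y_n,v-y_n\rangle+o(1)\to0,$$
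and Minty's lemma applies. ∎

**Lemma 2.3** (Birkhoff; see [17, Chapter 11]) *Let $S$ preserve a probability measure $\mu$, and let $\varphi$ be integrable. Then $\varphi^*(\omega)=\mathbf M(\varphi(S^n\omega))$ exists almost everywhere and is the conditional expectation of $\varphi$ with respect to the invariant sets. In particular, $\int\varphi^*d\mu=\int\varphi\,d\mu$. If $\varphi$ is the indicator of a set $E$, then $\varphi^*>0$ almost everywhere on $E$.*

We call a sequence $\{w_n\}_{n\ge0}$ *rotational* if
$$w_n=(-1)^nv_0+\sum_{j\ge1}(v_j\cos n\theta_j+v_j'\sin n\theta_j),\tag{2.1}$$
where the $\theta_j\in(0,\pi)$ are distinct, the vectors $v_0,v_1,v_1',\dots$ are pairwise orthogonal and may be zero, $\|v_j\|=\|v_j'\|$, and $\sum\|v_j\|^2<\infty$.

The series converges uniformly in $n$. Hence $\{w_n\}$ is relatively compact, $\|w_n\|$ is constant, and $\mathbf M(w_n)=0$. Moreover, $w_{n+1}=Vw_n$ for a linear isometry $V$ of $H$ with $F(V)=\{0\}$. To obtain $V$, rotate the $j$th plane through $\theta_j$ and take $-I$ on the orthogonal complement of these planes.

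**Lemma 2.4** *If $\{w_n\}$ is relatively compact and $\langle w_{m+1},w_{n+1}\rangle=\langle w_m,w_n\rangle$ for all $m,n$, then $\{w_n-\bar w\}$ is rotational for some $\bar w\in H$.*

*Proof.* The assignment $w_n\mapsto w_{n+1}$ extends to a linear isometry $V$ of $E=\overline{\operatorname{span}}\{w_n\}$. Relative compactness gives $\inf_{k\ge1}\|w_k-w_0\|=0$. Thus $w_0$ lies in the closed range of $V$, and $V$ is onto.

A vector with relatively compact orbit under a unitary operator lies in the closed span of the eigenvectors [17, Chapter 16]. In the complexification of $E$ we therefore have an orthogonal sum $w_0=\sum_{|\zeta|=1}\xi_\zeta$, with $V\xi_\zeta=\zeta\xi_\zeta$ and $\xi_{\bar\zeta}=\overline{\xi_\zeta}$. Take $\bar w=\xi_1$, $v_0=\xi_{-1}$ and $v_j-\mathrm iv_j'=2\xi_{\exp(\mathrm i\theta_j)}$. The orthogonality of the $\xi_\zeta$ gives the required relations. ∎

**Lemma 2.5** *Let $v_n,v_n'$ be unit vectors with $v_n-v_n'\rightharpoonup0$. Then there are linear isometries $R_n$ of $H$ such that $R_nv_n=v_n'$ and $R_nx\to x$ for every $x\in H$.*

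*Proof.* Put $h_n=v_n-v_n'$ and define $\|\cdot\|_w$ on the closed span of $\{h_n\}$.

If $\|h_n\|^2>\|h_n\|_w$, let $\hat h_n=h_n/\|h_n\|$ and $R_nx=x-2\langle x,\hat h_n\rangle\hat h_n$. Along these indices $\|\hat h_n\|_w\le\|h_n\|_w^{1/2}\to0$, so $R_nx\to x$.

For the other indices, $\|h_n\|\le\min\{1,\|h_n\|_w^{1/2}\}$. Let $R_n$ be the rotation of the plane spanned by $v_n,v_n'$ that takes $v_n$ to $v_n'$, extended by the identity, with $R_n=I$ if $h_n=0$. Then $\|R_n-I\|=\|h_n\|\to0$ along these indices. ∎

We say that $\{u_n\}\subset C$ *revolves around* $c$ if, for some $r>0$ and some rotational sequence $\{w_n\}$,
$$\|u_n-c\|\to r\quad\text{and}\quad e_n:=u_n-c-w_n\rightharpoonup0.\tag{2.2}$$
The choice $w_n\equiv0$ is allowed. The Cesàro means of $\{u_n\}$ converge weakly to $c$, so $c\in C$. Since $\{w_n\}$ is relatively compact, $\|e_n\|^2\to r^2-\|w_0\|^2$. In finite dimensions, $e_n\to0$.

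For $A,f:C\to H$ and $\gamma>0$, put $G=A-\gamma f$. Our two conditions on $C$ are the following.

**(R)** If $\{u_n\}\subset C$ revolves around $c$ and $\mathbf M\langle Au_{n+1}-\gamma f(u_n),u_{n+1}-c\rangle$ exists, then this mean is positive.

**(P)** If $x,y\in C$, $x\ne y$ and $\langle Gx,y-x\rangle\ge0$, then $\langle Gy,y-x\rangle>0$.

The remaining data in (1.4) are called *admissible* if they satisfy the following.

**(D1)** $B:C\to H$ is $\beta$-inverse strongly monotone, and $\lambda_n\in[a,b]\subset(0,2\beta)$.

**(D2)** The mappings $T_n:C\to C$ are nonexpansive, $T_nx\to Tx$ for each $x\in C$, $F(T)=\bigcap_nF(T_n)$, and $F:=F(T)\cap VI(C,B)\neq\emptyset$.

**(D3)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and either $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$.

The AKTT-condition, as used in [6], requires $\sum_n\sup_{z\in D}\|T_{n+1}z-T_nz\|<\infty$ for bounded $D\subset C$, together with $F(T)=\bigcap_nF(T_n)$ for the limit mapping. The data of [6] are therefore admissible.

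## 3 Main results

This section contains the convergence theorem, its converse, and the examples concerning dimension.

**Theorem 3.1** *Let $A,f:C\to H$ be uniformly continuous on bounded sets, let $\gamma>0$, and assume (R). Let $\{x_n\}$ be a bounded sequence generated by (1.4) with admissible data. Then $\{x_n\}$ is relatively compact and all its cluster points belong to $F$. If (P) also holds, then $\{x_n\}$ converges strongly to the unique $q\in F$ satisfying*
$$\langle(\gamma f-A)q,p-q\rangle\le0\qquad\forall p\in F.$$

*Proof.* Put $y_n=P_C(x_n-\lambda_nBx_n)$, $z_n=T_ny_n$ and $g_n=Az_n-\gamma f(x_n)$, so that $x_{n+1}=P_C(z_n-\alpha_ng_n)$. For $p\in F$, Lemmas 2.1 and 2.2 give
$$\|z_n-p\|\le\|y_n-p\|\le\|x_n-p\|,\qquad\|x_{n+1}-z_n\|\le\alpha_n\|g_n\|,\tag{3.1}$$
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\alpha_n\langle g_n,x_{n+1}-p\rangle.\tag{3.2}$$
These inequalities do not use boundedness. Since $\{x_n\}$ is bounded, so is $\{z_n\}$, and $\|g_n\|\le M$ for some $M$. Hence
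$$\|x_{n+1}-p\|\le\|x_n-p\|+M\alpha_n\qquad(p\in F).\tag{3.3}$$

*Step 1. We choose an extremal subsequence.* Let $\Lambda$ be the set of pairs $(w,\ell)$ such that $x_n\rightharpoonup w$ and $\|x_n\|^2\to\ell$ along some subsequence. This set is compact when the first factor carries the weak topology. Along such a subsequence,
$$\|x_n-p\|^2\to\ell-2\langle w,p\rangle+\|p\|^2=\ell-\|w\|^2+\|w-p\|^2 .$$
The infimum of this expression over $p\in F$ is attained at $P_Fw$. As an infimum of continuous functions, it is upper semicontinuous on $\Lambda$. It therefore attains a maximum $\rho^2$ at some $(w^*,\ell^*)$.

If $\rho=0$, then $\ell=\|w\|^2$ and $w\in F$ throughout $\Lambda$. Every weakly convergent subsequence then converges strongly to a point of $F$, which is the first assertion.

Suppose that $\rho>0$. We shall contradict (R). By maximality,
$$\text{every subsequence has a further one along which }\lim\|x_n-p\|\le\rho\text{ for some }p\in F.\tag{3.4}$$
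Let $\{n_k\}$ be a subsequence that gives $(w^*,\ell^*)$, and put $c=P_Fw^*$. Replace $C$ by $C-c$, $T_n$ by $T_n(\cdot+c)-c$, and $A,f,B$ by $A(\cdot+c),f(\cdot+c),B(\cdot+c)$. We may thus assume that $c=0\in F$. The projection inequality gives
$$\lim_k\|x_{n_k}-p\|^2\ge\rho^2+\|p\|^2\qquad(p\in F).\tag{3.5}$$
Put $d_n=\langle Ax_{n+1}-\gamma f(x_n),x_{n+1}\rangle$. This sequence is bounded. By (3.1) and the uniform continuity of $A$, we have $d_n-\langle g_n,x_{n+1}\rangle\to0$.

*Step 2. We find intervals on which the weighted mean of $d_n$ is asymptotically nonpositive.* Fix $\tau>0$. For large $k$, let $m_k$ be the largest $m<n_k$ with $\sum_{n=m}^{n_k-1}\alpha_n\ge\tau$. By (D3), $m_k\to\infty$, these sums tend to $\tau$, and
$$\max_{m_k\le n<n_k}\alpha_n+\sum_{n=m_k}^{n_k-1}|\alpha_{n+1}-\alpha_n|\to0 .$$
By (3.4), after passing to a subsequence we have $\lim\|x_{m_k}-c_\tau\|\le\rho$ for some $c_\tau\in F$. Then (3.3) and (3.5) give $\rho^2+\|c_\tau\|^2\le(\rho+M\tau)^2$. Thus $c_\tau\to0$ as $\tau\to0$.

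Sum (3.2) with $p=c_\tau$. Since $\lim\|x_{n_k}-c_\tau\|\ge\rho$, we obtain
$$\limsup_k\sum_{n=m_k}^{n_k-1}\alpha_n\langle g_n,x_{n+1}-c_\tau\rangle\le0,\qquad\text{so}\qquad\limsup_k\sum_{n=m_k}^{n_k-1}\alpha_nd_n\le M\tau\|c_\tau\|.$$
For large $k$, all $m_k\le n<n_k$ and all $p\in F$, inequality (3.3) also gives
$$\|x_n\|\le\|x_{m_k}-c_\tau\|+2M\tau+\|c_\tau\|,\qquad\|x_n-p\|\ge\|x_{n_k}-p\|-2M\tau .$$

Now take $\tau=1/j$ and choose $k=k(j)\ge j$ sufficiently large. The resulting intervals $J_j=[m_k,n_k)$ of integers, with $\tau_j=\sum_{n\in J_j}\alpha_n$, satisfy
$$\limsup_j\frac1{\tau_j}\sum_{n\in J_j}\alpha_nd_n\le0,\qquad\frac1{\tau_j}\Big(\max_{n\in J_j}\alpha_n+\sum_{n\in J_j}|\alpha_{n+1}-\alpha_n|\Big)\to0,\tag{3.6}$$
$$\max_{n\in J_j}\big|\|x_n\|-\rho\big|\to0,\qquad\liminf_j\min_{n\in J_j}\|x_n-p\|\ge\rho\quad(p\in F).\tag{3.7}$$

*Step 3. We construct an invariant measure.* Let $H_0$ be the closed span of $\{x_n\}$. Let $X$ be the product of a closed ball of $H_0$ containing $\{x_n\}$, with its weak topology, and a compact interval containing $\{d_n\}$. The space $\Omega$ of sequences $\omega=((w_i,t_i))_{i\ge0}$ in $X$ is compact and metrizable. Denote its shift by $S$, and put
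$$\omega_n=((x_{n+i},d_{n+i}))_{i\ge0},\qquad\mu_j=\frac1{\tau_j}\sum_{n\in J_j}\alpha_n\delta_{\omega_n}.$$
After passing to a subsequence, $\mu_j$ converges weakly to a probability measure $\mu$. Since $S\omega_n=\omega_{n+1}$, summation by parts and (3.6) give $\int(\varphi\circ S-\varphi)\,d\mu_j\to0$ for every continuous $\varphi$. Hence $\mu$ is $S$-invariant. Also $\int t_0\,d\mu\le0$ by (3.6).

Let $\omega\in\operatorname{supp}\mu$. Each open neighborhood $O$ of $\omega$ has $\liminf_j\mu_j(O)>0$, whereas any fixed number of final indices of $J_j$ carry mass tending to zero. Hence there are $j_l\to\infty$ and $\nu_l$ such that
$$[\nu_l,\nu_l+l]\subset J_{j_l}\quad\text{and}\quad\omega_{\nu_l}\to\omega.\tag{3.8}$$
Fix $i$, write $n=\nu_l+i$, and let $l\to\infty$. Then $x_n\rightharpoonup w_i$ and $x_{n+1}\rightharpoonup w_{i+1}$, and both norms tend to $\rho$. By (3.1), $\|y_n\|\to\rho$. Lemma 2.2 gives $x_n-y_n\to0$ and
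$$w_i\in VI(C,B).\tag{3.9}$$
Expanding the square in the second part of (3.7), we get
$$2\langle w_i,p\rangle\le\|p\|^2\qquad(p\in F).\tag{3.10}$$
Furthermore,
$$\|x_{n+1}-Tw_i\|\le M\alpha_n+\|y_n-w_i\|+\|T_nw_i-Tw_i\|=\|x_n-w_i\|+o(1).$$
Squaring and passing to the limit yields
$$\|w_{i+1}-Tw_i\|^2\le\|w_{i+1}\|^2-\|w_i\|^2.\tag{3.11}$$

*Step 4. We show that $\{w_i\}$ is rotational for almost every $\omega$.* The right side of (3.11) is a bounded Borel function with integral zero. Thus, almost everywhere, $\|w_i\|$ is constant in $i$ and $w_{i+1}=Tw_i$.

Since $T$ is nonexpansive, $\|w_{i+1}-w_{k+1}\|\le\|w_i-w_k\|$ almost everywhere. The two sides have the same integral, so they are equal almost everywhere. Consequently $\langle w_{i+1},w_{k+1}\rangle=\langle w_i,w_k\rangle$ for all $i,k$.

Next, apply Lemma 2.3 to the sets $\{\omega:w_0\in D\}$, where $D$ runs through the closed balls with rational radii and centers in a countable dense subset of $H_0$. For almost every $\omega$ and every $\varepsilon>0$, the set
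$$Z_\varepsilon=\{k:\|w_k-w_0\|<\varepsilon\}$$
then has positive lower density $\delta_\varepsilon$. If $w_{i_1},\dots,w_{i_s}$ are pairwise at least $2\varepsilon$ apart, the sets $i_1+Z_\varepsilon,\dots,i_s+Z_\varepsilon$ are disjoint, because $\|w_{i+k}-w_i\|=\|w_k-w_0\|$. Hence $s\le1/\delta_\varepsilon$, and $\{w_i\}$ is relatively compact.

By Lemma 2.4, $\{w_i-\bar w\}$ is rotational, where $\bar w=\mathbf M(w_i)$. By (3.9), $\bar w\in VI(C,B)$. Averaging the inequality
$$\|w_{i+1}-T\bar w\|^2\le\|w_i-\bar w\|^2=\|w_{i+1}-\bar w\|^2$$
over $i$ gives $\|\bar w-T\bar w\|^2\le0$. Thus $\bar w\in F$. Averaging (3.10) with $p=\bar w$ gives $2\|\bar w\|^2\le\|\bar w\|^2$, so $\bar w=0$.

*Step 5. We contradict (R).* By Lemma 2.3, $\mathbf M(t_i)$ exists and is nonpositive on a set of positive measure. Choose $\omega\in\operatorname{supp}\mu$ in this set with $\{w_i\}$ rotational. By (3.7) and (3.8), for each integer $s\ge0$ there is an index $N_s$ such that
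$$\|x_{N_s+i}-w_i\|_w+\big|\|x_{N_s+i}\|-\rho\big|+|d_{N_s+i}-t_i|\le\frac1{s+1}\qquad(0\le i\le(s+1)^2).$$
Put $u_i=x_{N_s+i}$ for $s^2\le i<(s+1)^2$. Then $\{u_i\}\subset C$ revolves around $0$. Unless $i+1$ is a square, $\langle Au_{i+1}-\gamma f(u_i),u_{i+1}\rangle$ equals $d_{N_s+i}$. The exceptional terms are bounded and their indices have density zero. Hence
$$\mathbf M\langle Au_{i+1}-\gamma f(u_i),u_{i+1}\rangle=\mathbf M(t_i)\le0,$$
contrary to (R). Therefore $\rho=0$.

*Step 6. We prove convergence under (P).* Let $K\subset F$ be the compact set of cluster points of $\{x_n\}$. Fix $p\in F$. The set $K_p=\overline{\operatorname{conv}}(K\cup\{p\})\subset F$ is compact. Schauder's theorem, applied to $P_{K_p}(I-G)$, gives a point $q\in VI(K_p,G)$. By (P),
$$\langle Gx,x-q\rangle>0\qquad(x\in K,\ x\ne q).$$
By (3.1), $\|z_n-x_n\|\le2\operatorname{dist}(x_n,F)\to0$. It follows that $x_{n+1}-x_n\to0$ and
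$$\langle g_n,x_{n+1}-q\rangle-\langle Gx_n,x_n-q\rangle\to0.$$
Let $\varepsilon>0$. By relative compactness and (3.2), there are $\delta>0$ and $N$ such that, for $n\ge N$, we have $\|x_{n+1}-x_n\|\le\varepsilon$ and
$$\|x_n-q\|\ge\varepsilon\ \Longrightarrow\ \|x_{n+1}-q\|^2\le\|x_n-q\|^2-\delta\alpha_n .$$
Since $\sum\alpha_n=\infty$, some $n\ge N$ has $\|x_n-q\|<\varepsilon$. By induction, all later iterates lie within $2\varepsilon$ of $q$. Thus $x_n\to q$.

In particular, $q$ does not depend on $p$, so $\langle Gq,p-q\rangle\ge0$ for every $p\in F$. Condition (P) excludes a second solution. ∎

**Theorem 3.2** *Let $A,f:H\to H$ be Lipschitz on bounded sets, and let $\gamma>0$.*

*(i) Condition (R) holds on $H$ if and only if, for every bounded $C$, all admissible data and every $x_0\in C$, the sequence (1.4) satisfies $\operatorname{dist}(x_n,F)\to0$.*

*(ii) Conditions (R) and (P) hold on $H$ if and only if, for every bounded $C$ and all admissible data, the sequence (1.4) converges strongly to a point of $F$ that does not depend on $x_0\in C$.*

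*Proof.* Theorem 3.1 gives the sufficiency of the conditions. For necessity we take $B=0$ and $\lambda_n$ constant.

If (P) fails for $x\ne y$, both points solve the variational inequality for $G$ on the segment $C=[x,y]$. With $T_n=I$, both are stationary points of (1.4), so the limit depends on $x_0$.

It remains to construct a sequence with $\operatorname{dist}(x_n,F)\not\to0$ when (R) fails. Let $\{u_n\}$ violate (R). After a translation, its center is $0$. After a perturbation tending to zero, which does not change the mean, $\|u_n\|=r$ for every $n$. Put
$$\hat u_n=u_n/r,\qquad D_n=\langle Au_{n+1}-\gamma f(u_n),\hat u_{n+1}\rangle .$$
Then $\mathbf M(D_n)$ exists and is nonpositive.

Let $C$ be the closed ball of radius $2r$ about $0$. Choose $K>0$ such that $A$ and $\gamma f$ are $K$-Lipschitz on $C$ and $\|Az-\gamma f(x)\|\le K$ for $x,z\in C$. Put $\tau=1/(16K+2)$ and $\varepsilon_k=2^{-k}r/3$ for $k\ge0$.

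First, we choose the step sizes. Divide the nonnegative integers into consecutive blocks $I_k=[N_k,N_{k+1})$ of strictly increasing lengths $\ell_k$, and let $\bar D_k$ be the average of $D_n$ over $I_k$. Since the Cesàro means converge, the lengths can be chosen successively so large that
$$\bar D_k\le\varepsilon_k,\qquad\frac K{\ell_k}\le\varepsilon_k,\qquad\Big|\sum_{i=N_k}^{n-1}(D_i-\bar D_k)\Big|\le\frac{\varepsilon_k\ell_k}2\quad(N_k\le n\le N_{k+1}).$$
For $n\in I_k$ put $\alpha_n=\tau/\ell_k$. This sequence is nonincreasing and satisfies (D3). Define $\eta_0=\varepsilon_0$ and
$$\eta_{n+1}=\eta_n-\alpha_n\big(D_n-\bar D_k+(8K+1)\varepsilon_k\big)\qquad(n\in I_k).$$
The net decrease over $I_k$ is $\varepsilon_k/2$. Hence $\eta_{N_k}=\varepsilon_k$, and $0\le\eta_n\le2\varepsilon_k$ on $I_k$.

Next, we prescribe the iterates:
$$x_0=(r+\eta_0)\hat u_0,\qquad z_n=(r+\eta_n)\hat u_{n+1},\qquad x_{n+1}=z_n-\alpha_n(Az_n-\gamma f(x_n)).$$
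By induction, all these points lie in $C$, and for $n\in I_k$,
$$\|z_n-u_{n+1}\|\le2\varepsilon_k,\qquad\|x_{n+1}-u_{n+1}\|\le2\varepsilon_k+K\alpha_n\le3\varepsilon_k\le r .$$
In particular, $\|x_n-u_n\|\le6\varepsilon_k$ on $I_k$. The Lipschitz bounds now give
$$\|x_{n+1}\|\ge\langle x_{n+1},\hat u_{n+1}\rangle\ge r+\eta_n-\alpha_n(D_n+8K\varepsilon_k)\ge r+\eta_{n+1}=\|z_{n+1}\|.$$
Thus $r\le\|z_n\|\le\|x_n\|$ for all $n$, and both norms tend to $r$.

Finally, we construct the mappings. Let $V$ be the isometry associated with the rotational part of $\{u_n\}$. Since $Vu_n-u_{n+1}\rightharpoonup0$ and $x_n-u_n\to0$, we have $Vx_n/\|x_n\|-\hat u_{n+1}\rightharpoonup0$. Lemma 2.5 gives linear isometries $R_n$, converging pointwise to $I$, with $R_nVx_n=\|x_n\|\hat u_{n+1}$. Put
$$T_n=\frac{\|z_n\|}{\|x_n\|}R_nV .$$
These are nonexpansive self-mappings of $C$ that fix $0$ and converge pointwise to $V$. Hence $\bigcap_nF(T_n)=F(V)=\{0\}$, and (D2) holds. Since $T_nx_n=z_n$ and $x_{n+1}\in C$, the sequence $\{x_n\}$ satisfies (1.4). However, $\operatorname{dist}(x_n,F)=\|x_n\|\to r>0$. ∎

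For affine $A$ and $f$ on a finite-dimensional space, the mean in (R) splits over the terms of (2.1), so only lines and planes need to be examined. No such reduction is possible for nonlinear mappings.

**Theorem 3.3** *Let $k\ge4$, let $D$ be the closed unit polydisc in $H=\mathbb C^k\cong\mathbb R^{2k}$, and take $A=I$ and $\gamma=1$. There is a real polynomial mapping $f:D\to D$, with $I-f$ and $I+f$ strongly monotone, that has the following properties.*

*(i) On every nonempty closed convex $C\subset D$ of dimension less than $2k$, the sequence (1.4) converges to the unique point of $VI(F,I-f)$, for all admissible data and all $x_0\in C$.*

*(ii) There are a linear isometry $T:D\to D$ and a point $x_0\in D$ for which (1.1) is periodic and nonconstant, for every choice of $\{\alpha_n\}$.*

*Proof.* We write coordinates as superscripts, so that $\langle x,y\rangle=\operatorname{Re}\sum_jx^j\overline{y^j}$. Put $m=k(k+1)/2$ and $\zeta_j=\exp(2\pi\mathrm ij/m)$ for $1\le j\le k$. These numbers are distinct and lie in the open upper half-plane. Their product is $1$, and no product over a nonempty proper subset is $1$. Define
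$$U=\operatorname{diag}(\zeta_1,\dots,\zeta_k),\qquad g(x)^j=\prod_{l\ne j}\overline{x^l},\qquad f(x)=\frac{U(x+\varepsilon g(x))}{1+\varepsilon},$$
where $\varepsilon>0$ will depend only on $k$. Clearly $f(D)\subset D$.

For $x_0=(1,\dots,1)$ we have $g(U^nx_0)=U^nx_0$, and hence $f(U^nx_0)=U^{n+1}x_0$. With $T=U$, the iteration (1.1) gives $x_n=U^nx_0$. This proves (ii).

Let $L$ be a Lipschitz constant of $g$ on the ball of radius $3\sqrt k$ about $0$. On $D$,
$$|\langle f(x)-f(y),x-y\rangle|\le\big(\max_j|\operatorname{Re}\zeta_j|+\varepsilon L\big)\|x-y\|^2.$$
Thus $I\pm f$ are strongly monotone for small $\varepsilon$, and (P) holds. By Theorem 3.1, it remains to verify (R) on $C$.

Let $\{u_n\}\subset C$ revolve around $c$. Then $u_n-c-w_n\to0$ and $\|w_n\|=r\le2\sqrt k$. All the means below exist, since they are means of continuous functions along a torus rotation, up to terms tending to zero. Put
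$$\Delta=\big(\mathbf M\|w_{n+1}-Uw_n\|^2\big)^{1/2}.$$

The vectors $v_j=2\mathbf M((u_n-c)\cos n\theta_j)$ and $v_j'=2\mathbf M((u_n-c)\sin n\theta_j)$ lie in the real span of $C-c$. Hence at most $k-1$ angles $\theta_j$ actually occur in (2.1). Let $2s$ be the least distance between two of the $2k+1$ points $\zeta_j,\bar\zeta_j,-1$. For each angle $\theta$, at most one $\zeta_j$ lies at distance less than $s$ from $\{e^{\mathrm i\theta},e^{-\mathrm i\theta}\}$. So some $\zeta_{j_0}$ has distance at least $s$ from all the frequencies $-1,e^{\pm\mathrm i\theta_j}$ of $\{w_n\}$. Parseval's identity gives
$$s^2\,\mathbf M|w_n^{j_0}|^2\le\mathbf M|w_{n+1}^{j_0}-\zeta_{j_0}w_n^{j_0}|^2\le\Delta^2.\tag{3.12}$$

The function $h(v)=\langle g(c+v)-g(c),v\rangle$ is $2Lr$-Lipschitz on $\|v\|\le r$. Expand the products in $h(U^iv)$ and average over $0\le i<m$. Only the terms containing every $\zeta_j$ survive, so
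$$\frac1m\sum_{i<m}h(U^iv)=k\operatorname{Re}\prod_jv^j\le k(2\sqrt k)^{k-2}\,r\,|v^{j_0}|\qquad(\|v\|\le r).\tag{3.13}$$
Also, $\mathbf M(w_n)=0$ and $\mathbf M\|w_{n+i}-U^iw_n\|\le i\Delta$. Using the shift invariance of the mean, (3.12) and (3.13), we obtain
$$\begin{aligned}\mathbf M\langle Ug(c+w_n),w_{n+1}\rangle&=\mathbf M\langle g(c+w_n)-g(c),U^{-1}w_{n+1}\rangle\\&\le\mathbf M\,h(w_n)+Lr\Delta\\&\le\mathbf M\Big(\frac1m\sum_{i<m}h(U^iw_n)\Big)+(2m+1)Lr\Delta\ \le\ Kr\Delta,\end{aligned}$$
where $K$ depends only on $k$. Since $\mathbf M\langle U(c+w_n),w_{n+1}\rangle=r^2-\Delta^2/2$, it follows that
$$(1+\varepsilon)\,\mathbf M\langle f(u_n),u_{n+1}-c\rangle\le r^2-\frac{\Delta^2}2+\varepsilon Kr\Delta\le\Big(1+\frac{\varepsilon^2K^2}2\Big)r^2 .$$
For $\varepsilon<2/K^2$, the last quantity is less than $(1+\varepsilon)r^2$. Since $\mathbf M\langle u_{n+1},u_{n+1}-c\rangle=r^2$, condition (R) holds. ∎

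## 4 Applications

We now verify (R) and (P) in some concrete cases. The first result needs no boundedness assumption. For a self-adjoint strongly positive operator $Q$, put $\|x\|_Q=\langle Qx,x\rangle^{1/2}$.

**Theorem 4.1** *Let $Q$ be self-adjoint and strongly positive. Let $A:C\to H$ be Lipschitz, with $\langle Ax-Ay,x-y\rangle\ge\|x-y\|_Q^2$ on $C$. Let $f:C\to H$ and $\gamma>0$. Suppose that for every $c\in C$ and $\varepsilon>0$ there is $\kappa\in[0,1)$ such that*
$$\gamma\|f(x)-f(c)\|_{Q^{-1}}\le\kappa\|x-c\|_Q\qquad(x\in C,\ \|x-c\|\ge\varepsilon).$$
*Then, for all admissible data and all $x_0\in C$, the sequence (1.4) converges strongly to the unique point of $VI(F,A-\gamma f)$.*

*Proof.* The hypothesis makes $f$ Lipschitz. For $x,z\in C$ with $\|x-c\|\ge\varepsilon$, the Cauchy–Schwarz inequality gives
$$2\langle Az-\gamma f(x)-Gc,z-c\rangle\ge(2-\kappa)\|z-c\|_Q^2-\kappa\|x-c\|_Q^2.\tag{4.1}$$
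Taking $z=x$ shows that $G$ is strictly monotone, so (P) holds. If $\{u_n\}$ revolves around $c$, apply (4.1) with $\varepsilon=r/2$, $x=u_n$ and $z=u_{n+1}$, and average. Since $\mathbf M\langle Gc,u_{n+1}-c\rangle=0$, the mean in (R) is at least $(1-\kappa)\liminf\|u_n-c\|_Q^2>0$.

It remains to prove boundedness. Fix $p\in F$, and take $\kappa$ for $c=p$ and $\varepsilon=1$. Put $s_n=\|x_n-p\|^2$ and $t_n=\|x_n-p\|_Q^2$. Below, $M$ denotes constants independent of $n$.

We have $\gamma\|f(x_n)-f(p)\|_{Q^{-1}}\le\kappa\sqrt{t_n}+M$. Arguing as for (4.1) and absorbing the term of order $\sqrt{t_{n+1}}$, we get
$$2\langle Ax_{n+1}-\gamma f(x_n),x_{n+1}-p\rangle\ge t_{n+1}-\kappa t_n-M .$$
By (3.1) and the Lipschitz conditions, $\|g_n\|$ and $\|x_{n+1}-p\|$ are at most $M(1+\sqrt{s_n})$. Hence
$$|\langle Az_n-Ax_{n+1},x_{n+1}-p\rangle|\le M\alpha_n(1+s_n).$$
Put $E_n=s_n+\alpha_{n-1}t_n$ for $n\ge1$. Then (3.2) yields
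$$E_{n+1}\le E_n-(1-\kappa)\alpha_nt_n+|\alpha_n-\alpha_{n-1}|t_n+M\alpha_n^2s_n+M\alpha_n .$$
The quantities $s_n,t_n,E_n$ are comparable, uniformly in $n$. Under either alternative in (D3), there are therefore $\delta\in(0,1)$ and a summable sequence $\sigma_n\ge0$ such that, for large $n$,
$$E_{n+1}\le(1-\delta\alpha_n+\sigma_n)E_n+M\alpha_n\le(1+\sigma_n)\max\{E_n,M/\delta\}.$$
Thus $\{x_n\}$ is bounded, and Theorem 3.1 applies. ∎

Taking $Q=\bar\gamma I$ and $\kappa=\gamma\alpha/\bar\gamma$ gives [6, Theorem 3.1]. Other choices of $Q$ can enlarge the range of $\gamma$ by an arbitrary factor. For example, let $A=Q=\operatorname{diag}(1,\bar\gamma)$ on $\mathbb R^2$, with $0<\bar\gamma<1$, and let $f(s,t)=(\alpha\sin s,0)$. Then every $0<\gamma<1/\alpha$ is allowed, whereas [6] requires $\gamma<\bar\gamma/\alpha$.

We turn to the case $f=0$. Following Browder, a mapping $A$ is *of class $(S)_+$* if $u_n\rightharpoonup u$ and $\limsup\langle Au_n,u_n-u\rangle\le0$ imply $u_n\to u$.

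**Theorem 4.2** *Let $f=0$ and let $A:H\to H$ be Lipschitz on bounded sets. Then the convergence statement in Theorem 3.2(ii) holds if and only if $A$ is strictly monotone and of class $(S)_+$.*

*Proof.* Strict monotonicity implies (P). It is therefore enough to show that (R) is equivalent to the two stated properties.

Assume (R). The sequences $u_n=c+(-1)^nv$, with $v\ne0$, give strict monotonicity. If $(S)_+$ fails, passing to a subsequence gives $u_n\rightharpoonup c$, $\|u_n-c\|\to r>0$ and $\lim\langle Au_n,u_n-c\rangle\le0$. This contradicts (R) with $w_n\equiv0$.

Conversely, assume the two properties. Let $\{u_n\}$ satisfy (2.2), and suppose that $d=\mathbf M\langle Au_n,u_n-c\rangle$ exists. If $e_n\to0$, then $\{u_n\}$ is relatively compact, and strict monotonicity gives
$$d\ge\liminf\langle Au_n-Ac,u_n-c\rangle>0.$$

Otherwise $\|e_n\|$ has a positive limit. Applying $(S)_+$ along subsequences on which $w_n$ converges, we find that $s:=\liminf\langle Au_n,e_n\rangle>0$. Let $M>\sup\|Au_n\|$. Divide the indices into finitely many classes, on each of which $\{w_n\}$ has diameter at most $s/(2M)$.

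Along a subsequence of the integers $N$, the proportion of indices $n<N$ in class $i$ tends to some $\pi_i$. Discard the classes with $\pi_i=0$. Along a further subsequence, the averages of $u_n$, $Au_n$ and $\langle Au_n,u_n\rangle$ over class $i$ have limits $p_i$, $\xi_i$ and $t_i$, the first two in the weak topology. Average the inequality $\langle Au_m-Au_n,u_m-u_n\rangle\ge0$ first in $m$ and then in $n$. This gives
$$k_{ij}:=t_i+t_j-\langle\xi_i,p_j\rangle-\langle\xi_j,p_i\rangle\ge0 .$$
For $n$ in class $i$ we have $\|p_i-c-w_n\|\le s/(2M)$, so $\langle Au_n,u_n-p_i\rangle\ge\langle Au_n,e_n\rangle-s/2$. Hence $k_{ii}\ge s$. Since $\sum\pi_i=1$ and $\sum\pi_ip_i=c$,
$$2d=\sum_{i,j}\pi_i\pi_jk_{ij}\ge s\sum_i\pi_i^2>0 .$$
Thus (R) holds. ∎

When $f\ne0$, Theorem 3.1 also covers mappings $A-\gamma f$ that are not monotone.

**Example 4.3** Let $C$ be the closed unit ball, let $e$ be a unit vector, and write $x^\perp=x-\langle x,e\rangle e$. Take $A=I$, $\gamma=1$ and $f(x)=(\frac32\langle x,e\rangle-2)e$. Then $Gx=(2-\frac12\langle x,e\rangle)e+x^\perp$ is not monotone.

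To check (P), let $x,y\in C$ and $h=y-x\neq0$. The affine function $t\mapsto\langle G(x+th),h\rangle$ has slope $\|h^\perp\|^2-\frac12\langle h,e\rangle^2$. If this slope is not positive, the function has modulus at least $\frac32|\langle h,e\rangle|-\|h^\perp\|>0$ on $[0,1]$. So it is either strictly increasing or has no zero there, and (P) holds.

To check (R), put $s_n=\langle w_n,e\rangle$. By (2.1),
$$\mathbf M(s_ns_{n+1})=-\langle v_0,e\rangle^2+\frac12\sum_{j\ge1}\cos\theta_j\big(\langle v_j,e\rangle^2+\langle v_j',e\rangle^2\big)\le\frac{r^2}2 .$$
The mean in (R) equals $r^2-\frac32\mathbf M(s_ns_{n+1})$, which is at least $r^2/4$. Hence Theorem 3.1 applies.

Finally, we consider the strict pseudocontractions treated in [6, Section 4]. For $0\le k<1$, a mapping $T:C\to C$ is *$k$-strictly pseudocontractive* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\qquad(x,y\in C).$$

**Corollary 4.4** *Let the data satisfy (D1)–(D3), except that the $T_n$ are only $k$-strictly pseudocontractive, with a common $k$. Fix $\mu\in[k,1)$ and replace $T_n$ in (1.4) by $S_n=\mu I+(1-\mu)T_n$. Then Theorems 3.1 and 4.1 remain valid under their other hypotheses.*

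*Proof.* Each $S_n$ is nonexpansive and $F(S_n)=F(T_n)$ [18]. The pointwise limit $\mu I+(1-\mu)T$ has fixed point set $F(T)$. The new data are therefore admissible. ∎
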